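# A Short Geometric Proof of the Validation Bounds in Signal Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Denoising by minimum noiseless description length relies on a theorem of Beheshti and Dahleh that bounds, in closed form, the signal energy discarded by a subspace. This paper gives a short proof of that theorem in its original setting: real white Gaussian noise of known variance and a subspace fixed in advance. The validation test is shown to say that three lengths form a triangle. Reading the same statement from another side of the triangle gives both bounds at once, with no quadratic equation and no choice of roots. A rotation reduces the Gaussian approximation to the central limit theorem for identically distributed terms. The probability of the bounds then tends to its nominal value as the number of discarded coefficients grows, uniformly over all signals.**

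***Index Terms*—Central limit theorem, data error, signal denoising, triangle inequality, validation probability.**

## I. Introduction

A common way to denoise a signal is to expand the data in an orthonormal basis and keep only some of the coefficients. The error of this estimate consists of the noise that is kept and the signal energy that is discarded. The second part is not observed, so a comparison of subspaces has to infer it from the data.

Beheshti and Dahleh [1] do this by validation: a candidate value of the discarded energy is accepted if the observed data error lies within $\alpha$ standard deviations of the mean that the candidate predicts. Their main result [1, Theorem 1] gives the accepted values in closed form, together with a Gaussian estimate of the probability that the true value is among them. Their closed-form bounds on the reconstruction error follow from it, and the same expressions reappear in system identification [2].

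This paper proves the theorem from two observations. First, in suitable coordinates the data error is a sum of independent and identically distributed (i.i.d.) terms. Second, the validation test and the closed-form bounds are the same three triangle inequalities. No lemma of [1] and no formula for the noncentral Chi-square distribution is used. The bounds obtained are exactly those of [1], and the probability statement holds uniformly in the signal as the number of discarded coefficients tends to infinity.

Section II sets up the problem, and Section III reviews earlier arguments. Section IV treats the data error. Section V gives the triangle lemma and the theorem, Section VI discusses the validation probability, and Section VII concludes. The two appendices complete the proofs.

## II. Denoising Problem and Validation

The observed data is
$$y=\bar y+w\in\mathbb R^N,$$
where $\bar y$ is deterministic and unknown. The entries of $w$ are independent, zero mean Gaussian variables with known variance $\sigma_w^2>0$.

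Let $S_m$ be spanned by $m<N$ vectors of an orthonormal basis. As in the derivation in [1], $S_m$ does not depend on $y$. Let $\hat y_{S_m}$ be the orthogonal projection of $y$ on $S_m$, and let $\Delta_{S_m}$ contain the coefficients of $\bar y$ on the remaining $k=N-m$ basis vectors. The quantities of interest are
$$\textbf{Data error:}\quad x=\frac1N\|y-\hat y_{S_m}\|_2^2, \tag{1}$$
$$\textbf{Discarded energy:}\quad \delta=\frac1N\|\Delta_{S_m}\|_2^2. \tag{2}$$
We write $X$ for the random variable whose observed value is $x\ge0$, and we set
$$m_w=\Big(1-\frac mN\Big)\sigma_w^2,\qquad v=\frac2N\Big(1-\frac mN\Big)\sigma_w^4. \tag{3}$$

Given $\alpha\ge0$, a candidate value $d\ge0$ for $\delta$ is *validated* if
$$|x-m_w-d|\le\alpha\sqrt{v+4\sigma_w^2d/N}. \tag{4}$$
This is the test of [1, (81)]. Its nominal probability is $Q(\alpha)=\Phi(\alpha)-\Phi(-\alpha)$, where $\Phi$ is the standard Gaussian distribution function.

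It is convenient to work with lengths instead of energies. Define
$$h_d=\sqrt{d+m_w/2},\qquad c=\frac{\alpha\sigma_w}{\sqrt N}. \tag{5}$$
Then $h_d\ge h_0>0$. Since $v=2\sigma_w^2m_w/N$, the test (4) reads
$$|x-m_w-d|\le 2c\,h_d. \tag{6}$$

## III. Existing Arguments

The proof in [1] has three steps.

1. The data error is identified as a scaled noncentral Chi-square variable, and the moment formulas of that distribution are applied.
2. The central limit theorem is invoked. The summands there have different distributions, which depend on the signal, and the approximation is left informal.
3. The test (4) is split into two one-sided inequalities, and each is examined on two ranges of $x$. The bounds are obtained by solving a quadratic equation and selecting a root.

We know of no shorter published proof, so this is our point of comparison.

The Gaussian approximation has been studied in its own right. Error bounds were given by Horgan and Murphy [3] and by Seri [4]. Ouimet [5] obtained higher order approximations, for noncentrality $o(\sqrt k)$, by expanding the density. These works aim at fine error estimates, which the theorem does not require.

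Our tools are classical. Inverting a test whose variance depends on the parameter is the idea behind Wilson's interval [6]. Rotation invariance is the textbook reason why the noncentral Chi-square law depends only on the length of the mean vector, and shifted square roots such as $h_d$ are a familiar variance-stabilizing scale for that law [7, Ch. 29]. Lemma 2 below is the symmetry behind Heron's formula. The contribution here is to combine these tools into a shorter proof.

## IV. Data Error

Define the normalized data error
$$T=\frac{\sqrt N\,(X-m_w-\delta)}{2\sigma_wh_\delta}. \tag{7}$$
By (6), the true value $\delta$ is validated exactly when $|T|\le\alpha$. The next lemma shows that the signal affects the law of $T$ only through one angle.

*Lemma 1:* There are independent standard Gaussian variables $\xi_1,\dots,\xi_k$ and a nonrandom angle $\varphi\in[0,\pi/2]$ such that $T=T_k(\varphi)$, where
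$$T_k(\varphi)=\frac1{\sqrt k}\sum_{i=1}^k\Big(\xi_i\cos\varphi+\frac{\xi_i^2-1}{\sqrt2}\sin\varphi\Big). \tag{8}$$
This variable has mean zero and variance one, and
$$\varepsilon_k:=\sup_{\varphi,\,t}\big|\Pr\{T_k(\varphi)\le t\}-\Phi(t)\big|\longrightarrow0\quad\text{as }k\to\infty. \tag{9}$$

*Proof:* See Appendix A. ♢

## V. Bounds on the Discarded Energy

### A. Exchanging Two Sides of a Triangle

The obstacle to solving (6) for $d$ is that the unknown length $h_d$ appears on the right side. The following symmetry exchanges it for an observed length.

*Lemma 2:* For all $r,h,c\ge0$,
$$|r^2-h^2-c^2|\le2ch\iff|h^2-r^2-c^2|\le2cr. \tag{10}$$

*Proof:* The left inequality is $(h-c)^2\le r^2\le(h+c)^2$, that is, $|h-c|\le r\le h+c$. It therefore says that each of $r,h,c$ is at most the sum of the other two. This condition is symmetric in $r$ and $h$. ♢

### B. The Validation Theorem

The theorem involves the condition
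$$\alpha\ge\frac{N}{\sqrt{2(N-m)}}\Big(1-\frac mN-\frac{x}{\sigma_w^2}\Big). \tag{11}$$
When (11) holds, define
$$M=x-m_w+\frac{2\alpha^2\sigma_w^2}{N},\qquad K=\frac{2\alpha\sigma_w}{\sqrt N}\sqrt{\frac{\alpha^2\sigma_w^2}{N}+x-\frac{m_w}2}, \tag{12}$$
and
$$U=M+K,\qquad L=\begin{cases}0,&\text{if }|x-m_w|\le\alpha\sqrt v,\\ M-K,&\text{otherwise.}\end{cases} \tag{13}$$
The proof shows that $K$ is real. These are the condition and the bounds of [1, (48)–(55)].

*Theorem 1 (Beheshti and Dahleh):* In the setting of Section II, the following statements hold.

(a) For all $m<N$, $\alpha\ge0$, and $x\ge0$, a value $d\ge0$ is validated if and only if (11) holds and $L\le d\le U$.

(b) The distribution function of $X$ is everywhere within $\varepsilon_{N-m}$ of the Gaussian one with the same mean and variance. For every nonrandom $\alpha\ge0$,
$$\Big|\Pr\Big\{\text{(11) holds and }L\le\frac1N\|\Delta_{S_m}\|_2^2\le U\Big\}-Q(\alpha)\Big|\le2\varepsilon_{N-m}. \tag{14}$$
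The error $\varepsilon_{N-m}$ depends only on $N-m$ and tends to zero as $N-m\to\infty$.

*Proof:* See Appendix B. ♢

## VI. Meaning of the Validation Probability

The remarks in this section relate Theorem 1 to the wording of [1]. They are not used in its proof.

### A. The Error Term Is Necessary

In [1], the probability is given as $Q(\alpha)$ after $X$ has been replaced by a Gaussian variable. Under that replacement, $\Pr\{|T|\le\alpha\}=Q(\alpha)$ exactly. For the true law of $X$, there is no finite $k$ at which the probability is always at least $Q(\alpha)$.

Indeed, take $\delta=0$ and $\alpha=2\sqrt k$. Then $T=\sum_i(\xi_i^2-1)/\sqrt{2k}\ge(\xi_1^2-k)/\sqrt{2k}$, so
$$\Pr\{|T|>\alpha\}\ge\Pr\{\xi_1^2>(1+2\sqrt2)k\}>\Pr\{\xi_1^2>4k\}=1-Q(\alpha).$$
Thus the statement in [1] has to be read as an approximation, and (14) makes it precise.

### B. How Large $N-m$ Must Be

The representation (8) also gives a rate. For i.i.d. copies of a variable $\eta$ with mean zero and variance one, the Berry–Esseen inequality of [8] states that the distribution function of the normalized sum of $k$ terms is within $0.56\,\mathrm E|\eta|^3/\sqrt k$ of $\Phi$.

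A summand $\eta$ of (8) satisfies $\eta^2\le\xi^2+(\xi^2-1)^2/2=(\xi^4+1)/2$ by the Cauchy–Schwarz inequality. Hence $\mathrm E\eta^4\le(105+6+1)/4=28$, and $\mathrm E|\eta|^3\le(\mathrm E\eta^2\,\mathrm E\eta^4)^{1/2}\le\sqrt{28}$. It follows that
$$\varepsilon_{N-m}\le\frac{3}{\sqrt{N-m}}.$$

### C. Choosing $\alpha$ From the Data

Condition (11) involves $x$, so a user may raise $\alpha$ after seeing the data. Part (a) is deterministic and still applies. Suppose that the chosen $\alpha$ is always at least a fixed $\alpha_0\ge0$. Then $|T|\le\alpha_0$ implies that $\delta$ is validated, so the bounds hold with probability at least $Q(\alpha_0)-2\varepsilon_{N-m}$. No probability statement is made here for a subspace selected from the same data.

## VII. Conclusion

The validation theorem of [1] has been proved by a rotation and a triangle symmetry. The rotation gives the mean, the variance, and the Gaussian limit of the data error from one identity. The triangle gives the upper bound, the lower bound, and the rule for a zero lower bound from one equivalence. For a fixed subspace and white Gaussian noise of known variance, the probability of the bounds approaches $Q(\alpha)$ as $N-m\to\infty$, uniformly in the signal, the noise variance, and $\alpha$.

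## Appendix A: Proof of Lemma 1

We use three textbook facts [9, Ch. 2].

- *Central limit theorem:* for i.i.d. $\eta_i$ with mean zero and variance one, $k^{-1/2}\sum_{i\le k}\eta_i$ converges in distribution to the standard Gaussian law.
- *Slutsky's lemma:* adding a term that tends to zero in probability does not change a limit in distribution.
- *Pólya's lemma:* if distribution functions converge to a continuous distribution function, they converge uniformly.

The projection of $\bar y$ on the $k$-dimensional space $S_m^\perp$ has length $\sqrt{N\delta}$. Choose a nonrandom orthonormal basis of $S_m^\perp$ in which all coordinates of this projection equal $b=\sqrt{N\delta/k}$. The noise is white and Gaussian, so its coordinates in this basis are $\sigma_w\xi_i$, with $\xi_i$ independent and standard Gaussian. Therefore $NX=\sum_i(b+\sigma_w\xi_i)^2$, and
$$N(X-m_w-\delta)=2b\sigma_w\sum_{i=1}^k\xi_i+\sigma_w^2\sum_{i=1}^k(\xi_i^2-1).$$
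Division by $2\sigma_w\sqrt N\,h_\delta$ gives (8) with $\cos\varphi=\sqrt\delta/h_\delta$ and $\sin\varphi=h_0/h_\delta$. Such an angle exists because $h_\delta^2=\delta+h_0^2$.

The variables $\xi_i$ and $(\xi_i^2-1)/\sqrt2$ are uncorrelated, with mean zero and variance one. Hence the summands of (8) are i.i.d. with mean zero and variance one, and the central limit theorem applies for each fixed $\varphi$.

If (9) failed, compactness of $[0,\pi/2]$ would give $k_j\to\infty$ and $\varphi_j\to\varphi$ for which $\sup_t|\Pr\{T_{k_j}(\varphi_j)\le t\}-\Phi(t)|$ stays bounded away from zero. However,
$$\mathrm E\big(T_{k_j}(\varphi_j)-T_{k_j}(\varphi)\big)^2=2-2\cos(\varphi_j-\varphi)\to0,$$
so this supremum tends to zero by the lemmas of Slutsky and Pólya. This proves (9). ♢

## Appendix B: Proof of Theorem 1

### A. The Bounds

Since $m_w=2h_0^2$ and $\alpha\sqrt v=2ch_0$, condition (11) is
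$$x\ge m_w-\alpha\sqrt v=2h_0(h_0-c). \tag{15}$$
This holds whenever some $d\ge0$ is validated. Indeed, (6) gives $x\ge h_d^2+h_0^2-2ch_d\ge2h_d(h_0-c)$, and $x\ge0$ then gives $x\ge(h_0/h_d)\,x\ge2h_0(h_0-c)$.

We may therefore assume (15). Then $c^2+x-h_0^2\ge(h_0-c)^2\ge0$. Put
$$r=\sqrt{c^2+x-h_0^2},$$
so that $K=2cr$. For every $d\ge0$,
$$x-m_w-d=r^2-h_d^2-c^2,\qquad d-M=h_d^2-r^2-c^2.$$
Lemma 2 now reads
$$|x-m_w-d|\le2ch_d\iff|d-M|\le K. \tag{16}$$
Thus $d$ is validated exactly when $M-K\le d\le M+K$. Taking $d=0$ in (16) shows that $|x-m_w|\le\alpha\sqrt v$ implies $M-K\le0$. Replacing $M-K$ by zero, as in (13), therefore changes nothing for $d\ge0$. This proves (a).

### B. The Probability

By Lemma 1, $T$ is the standardized version of $X$, and its distribution function is within $\varepsilon_k$ of $\Phi$. By (a) with $d=\delta$, the event in (14) is $\{|T|\le\alpha\}$. Its probability is therefore within $2\varepsilon_k$ of $\Phi(\alpha)-\Phi(-\alpha)=Q(\alpha)$. This proves (b). ♢
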